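# A Batch-Size Phase Transition in the Worst-Case Memorization Radius of Small-Step Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The memorization radius is the parameter norm at the first time the training loss falls below a tolerance. It is an input to current scaling laws for grokking, and Luo et al. (2026) expand it for Adam around a leading term stated to be independent of the batch size. In this work, we determine how large that leading term can be, and we show that it undergoes a phase transition in the batch size. We study noiseless linear regression with $n$ samples, $p$ parameters, inputs and teacher of norm at most one, zero initialization and a fixed small tolerance. Adam has no stability constant and is taken in the limit of small learning rate and long second-moment memory. For $n^2\lesssim p\le2^n$ and sufficiently weak $\ell_2$ regularization, the worst-case radius is $\Theta(\sqrt p)$ when the batch size exceeds a large constant times $p$. It is $2^{2^{\Theta(n)}}$ when the batch size is below a small constant times $p$. Gradient flow stays in the unit ball on the same tasks. At fixed batch size, the energy bound $1/\lambda$ on the squared radius is also attained up to a factor $O((\log\log 1/\lambda)^2)$, where $\lambda$ is the regularization coefficient. The separation between the two batch regimes occurs on a single task and transfers to discrete Adam with momentum.

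## 1 Introduction

A model that groks fits its training set long before it generalizes (Power et al., 2022). Quantitative accounts attribute the delay to the slow removal of excess parameter norm. Xu et al. (2026) prove this for gradient descent on ridge regression. Truong et al. (2026) express the delay through the norm at memorization, which they treat as a measured quantity. To predict the delay from the task and the hyperparameters, one must also predict this norm.

Luo et al. (2026) propose such a prediction for Adam (Kingma & Ba, 2015). They place the memorization solutions on a shell inside the initialization shell. For learning rate $\eta$ and batch size $b$, their Theorem 1 gives the radius of that shell as

$$
\rho_M^2=(\rho_M^{(0)})^2+\frac{\eta}{b}\,c_M+\Big(\frac{\eta}{b}\Big)^2c_M^{(2)}+O\big((\eta/b)^3\big), \tag{1}
$$

with coefficients described as independent of $\eta$ and $b$. However, the mean of Adam's second-moment estimate contains the gradient variance divided by $b$. The batch size therefore remains in the dynamics after the diffusion has vanished. We ask how much it can matter, and whether (1) can be strengthened to a useful bound in terms of the size of the task.

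We answer both questions for noiseless least squares. Adam is insensitive to the scale of a gradient, so a feature of size $\kappa\ll1$ normally reduces the residual at a rate of order $\kappa$. Gradient variance can lower this rate towards $\kappa^2$. A feature can thus act and then be switched off by noise for a much longer time. We use such features to rotate the residual through a sequence of orthogonal directions with almost no decrease in loss. Each rotation raises the time scale to a fixed power. The geometry of the rotations is borrowed from counterexamples on products of projections (Hundal, 2004; Paszkiewicz, 2012; Kopecká & Müller, 2014; Kopecká & Paszkiewicz, 2017). The new step is to make Adam's own preconditioner perform the projections in the right order on a fixed dataset.

Section 2 fixes notation and Section 3 identifies the limiting flow. Sections 4.1–4.3 give the upper bounds, the lower bound and the resulting scaling laws. Section 5 returns to discrete Adam and to the literature. Our contributions are as follows.

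1. **Doubly Exponential Memorization Radius.** For batch sizes up to a constant fraction of $p$, and for weak regularization, we construct tasks on which the flow memorizes at radius $2^{2^{\Omega(n)}}$. A spectral argument gives a matching upper bound $2^{2^{O(n)}}$ when $p\le 2^n$.

2. **Critical Batch Size.** At fixed tolerance, a batch size of order $p$ reduces the radius to $O(\sqrt p)$ on every task. This locates the transition up to a constant factor.

3. **Sharpness of the Energy Bound.** Coupled $\ell_2$ regularization guarantees $\rho_M^2\le1/\lambda$. At fixed batch size, $O(\log\log 1/\lambda)$ samples suffice to nearly attain this bound.

## 2 Notations

**Data and Model.** A *task* is a list of $n$ samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with $\|x_i\|\le1$ and $y_i=\langle x_i,\theta^*\rangle$ for some teacher with $\|\theta^*\|\le1$. Norms without a subscript are Euclidean. The training loss and the regularized loss are

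$$
L(\theta)=\frac1{2n}\sum_{i=1}^n(\langle x_i,\theta\rangle-y_i)^2,\qquad F(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2 .
$$

**Gradient Moments.** A batch consists of $b$ independent uniform draws from the task. Its regularized gradient $g$ has mean $\bar g=\nabla F$ and coordinatewise second moments

$$
q_j(\theta)=\bar g_j(\theta)^2+\Sigma_{jj}(\theta)/b,
$$

where $\Sigma$ is the covariance of the per-sample gradient. Repeating every sample equally often changes neither $L$ nor $\Sigma$. All results therefore also apply to datasets much larger than the batch.

**Adam.** Starting from $m_0=v_0=0$, and with all operations coordinatewise,

$$
m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,
$$

$$
\theta_{k+1}=\theta_k-\eta\,\frac{m_{k+1}/(1-\beta_1^{k+1})}{\sqrt{v_{k+1}/(1-\beta_2^{k+1})}} .
$$

We assume $0\le\beta_1\le\beta_2<1$ and set $0/0=0$. As in Luo et al. (2026), the regularizer is coupled and the stability constant is omitted.

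## 3 Adam's Slow-Manifold Limit

Replacing both moment estimates by their means gives the *Adam flow*

$$
\dot\theta_j=-\frac{\bar g_j(\theta)}{\sqrt{q_j(\theta)}},\qquad\theta(0)=0 . \tag{2}
$$

This is the preconditioned drift of Luo et al. (2026). Where $q_j=0$, we allow any velocity in $[-1,1]$. Our upper bounds hold for every solution, and in our constructions the solution is unique through memorization. Every solution satisfies, for almost every $t$,

$$
|\dot\theta_j|\le1,\qquad \frac{d}{dt}F=-\sum_j\frac{\bar g_j^2}{\sqrt{q_j}}\le0 . \tag{3}
$$

**Lemma 1 (Slow-Manifold Limit).** *Fix a task, $b$ and $\lambda$. Suppose that all $q_j$ are positive along a solution of (2) on $[0,\bar t\,]$. Let $\beta_2\to1$ and $\eta/(1-\beta_2)\to0$, and let the initialization $\theta_0$, independent of the batches, tend to $0$ in probability. Then, uniformly over $\beta_1\in[0,\beta_2]$,*

$$
\max_{k\le\bar t/\eta}\|\theta_k-\theta(\eta k)\|\to0\quad\text{in probability}.
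$$

The proof is a standard averaging argument, given in Appendix A.1. Related limits of Adam appear in da Silva & Gazeau (2020) and Barakat & Bianchi (2021).

## 4 Memorization Radius Analysis

Fix a tolerance $\epsilon\in(0,2^{-10}]$. The memorization time and radius of the flow are

$$
\tau_M=\inf\{t\ge0:L(\theta(t))<\epsilon\},\qquad\rho_M=\|\theta(\tau_M)\| .
$$

Let $\mathcal R(n,p,b,\lambda)$ be the supremum of $\rho_M$ over tasks with at most $n$ samples and at most $p$ parameters.

For comparison, let $H$ be the Hessian of $L$. The point $\theta_\lambda=(H+\lambda I)^{-1}H\theta^*$, read as $\theta^*$ when $\lambda=0$, minimizes $F$ and has norm at most one. Gradient flow from the origin equals $(I-e^{-t(H+\lambda I)})\theta_\lambda$, so it never leaves the unit ball.

### 4.1 Upper Bounds

**Theorem 1 (Upper Bounds on Memorization Radius).** *Let $0\le\lambda\le\epsilon$. On every task, the Adam flow satisfies the following.*

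*(a) If $b\ge18p/\epsilon^2$, then $\tau_M\le3/\sqrt\epsilon$ and $\rho_M\le3\sqrt{p/\epsilon}$.*

*(b) For every $b$, both $\tau_M$ and $\rho_M$ are at most $(18p/\epsilon^3)^{2^{n+1}}$.*

*(c) For every $b$, if $\lambda>0$ then $\rho_M^2\le1/\lambda$.*

The proof is given in Appendix A.2.

*Remark 1.* The order $\sqrt p$ in (a) is attained for every $b$ when $\lambda\le\epsilon/p$, by the mechanism of Wilson et al. (2017). Take the single sample $x=(\frac12,\frac1{2p},\dots,\frac1{2p})$, $y=\frac12$. Then $\Sigma=0$, and until memorization every $\bar g_j$ is negative and $\theta_j(t)=t\le1$. Hence $\tau_M\ge\frac12-\sqrt{2\epsilon}$ and $\rho_M\ge\sqrt p/3$.

### 4.2 Lower Bound

Our main result shows that the doubly exponential form of (b) cannot be improved, and that a batch size of order $p$ is needed in (a).

**Theorem 2 (Doubly Exponential Memorization Radius).** *There is a constant $C_\epsilon$ with the following property. Suppose that*

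$$
n\ge C_\epsilon,\qquad p\ge C_\epsilon(b+n^2),\qquad1\le R\le2^{2^{n/100}},\qquad0\le\lambda\le\frac1{C_\epsilon\,pR^2}.
$$

*Then there is a task with at most $n$ samples and at most $p$ parameters on which the Adam flow has $\rho_M\ge R$ and $\tau_M\ge R$.*

The task is constructed in Appendix A.3 and analyzed in Appendix A.4. The teacher uses only two features. The other features form three kinds of blocks.

- *Rotators* turn the residual from one basis direction to the next by a sequence of projections through small angles.
- *Clocks* create a small auxiliary residual that grows quadratically in time. It raises the gradient variance of each rotator and stops the rotator once its projection is complete.
- A very small *absorber* finally fits the residual. Its parameters must travel a distance of at least $R$ to do so.

### 4.3 Worst-Case Scaling Laws

**Corollary 1 (Phase Transition in Batch Size).** *There is a constant $C=C(\epsilon)$ such that, for $n\ge C$, $Cn^2\le p\le2^n$ and all sufficiently small $\lambda\ge0$ (depending on $n,p,\epsilon$),*

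$$
\begin{aligned}
2^{2^{n/100}}&\le\mathcal R(n,p,b,\lambda)\le2^{2^{2n}} &&\text{if } b\le p/C,\\
\tfrac13\sqrt p&\le\mathcal R(n,p,b,\lambda)\le3\sqrt{p/\epsilon} &&\text{if } b\ge Cp .
\end{aligned}
$$

The first line follows from Theorems 2 and 1(b). The second follows from Remark 1 and Theorem 1(a).

**Corollary 2 (Scaling Law in Regularization Coefficient).** *Fix $b$. For sufficiently small $\lambda>0$, let $n=\lceil100\log_2\log_2(1/\lambda)\rceil$ and $p=\lceil C_\epsilon(b+n^2)\rceil$. Then*

$$
\frac1{C_\epsilon\,p\lambda}\le\mathcal R(n,p,b,\lambda)^2\le\frac1\lambda .
$$

This follows from Theorem 1(c) and from Theorem 2 with $R=(C_\epsilon p\lambda)^{-1/2}$.

## 5 Validation

### 5.1 Discrete Adam

The two regimes of Corollary 1 are separated on one dataset, and the separation holds for the actual algorithm.

**Corollary 3 (Separation for Discrete Adam).** *Take the task of Theorem 2 and fix any $b'\ge18p/\epsilon^2$. In the limit of Lemma 1, with probability tending to one, Adam reaches $L<\epsilon$. The first such iterate has norm at least $R-1$ at batch size $b$, and at most $3\sqrt{p/\epsilon}+1$ at batch size $b'$.*

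The proof is given in Appendix A.5. When $b=n^2$, the ratio $b'/b$ can be a constant depending only on $\epsilon$. The two runs may also use the same ratio of learning rate to batch size. No law of the form (1) with a batch-independent leading term can therefore hold on all tasks.

*Remark 2.* Luo et al. (2026) use the scaling $1-\beta_i=\alpha_i\eta$, so that $\eta/(1-\beta_2)=1/\alpha_2$. In that scaling, Corollary 3 holds with probability at least $0.99$ for sufficiently large fixed $\alpha_1\ge\alpha_2$ and all small $\eta$. Any prescribed $\alpha_1\ge\alpha_2>0$ is covered by multiplying the labels by a large constant $A$ and the tolerance by $A^2$. The resulting trajectory is $A$ times the original trajectory at learning rate $\eta/A$.

**Discussions and Limitations.** These are worst-case results. They do not contradict the measurements of Luo et al. (2026) on $S_5$ and $\mathbb Z_{127}$, or an expansion in $\eta$ at fixed $b$. The hard task contains doubly exponentially small features. How small $\eta$, $1-\beta_2$ and the initialization must be depends on the task. We make no claim for default hyperparameters, for a fixed positive stability constant, or for initialization of constant norm. The critical batch size is determined only up to a factor depending on $\epsilon$.

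### 5.2 Literature Comparison

Wilson et al. (2017) showed that adaptive methods can select a dense interpolant in place of the minimum-norm one. Baek et al. (2025) and Cattaneo & Shigida (2026) showed that batching changes Adam's implicit bias. Corollary 1 gives the worst-case size of this effect on the norm and the batch size at which it collapses.

The counterexamples of Reddi et al. (2018) exploit short second-moment memory. Their stochastic example disappears under the idealized preconditioner (Staib et al., 2019), and convergence guarantees return when $\beta_2$ is close enough to one for the given problem (Zhang et al., 2022). Besançon & Le (2026) make diagonal AdaGrad diverge on a convex, generalized smooth function by using large steps. Theorem 2 holds with exact moments, infinitesimal steps and a quadratic objective that decreases monotonically.

Function-value guarantees for adaptive methods commonly assume a bounded domain. Liu et al. (2023) discuss this assumption and remove it for deterministic AdaGrad and for stochastic AdaGrad-Norm. For the Adam flow, Theorem 2 shows that the required diameter, and the time to reach a constant accuracy, can be doubly exponential. We know of no earlier lower bound of this kind on least squares.

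## 6 Conclusions

On noiseless least squares, the memorization radius of small-step Adam depends on the batch size at leading order. At fixed tolerance and weak regularization, its worst case changes from doubly exponential in the sample size to $\Theta(\sqrt p)$ at a batch size of order $p$. Below that batch size, a scaling law for grokking needs assumptions on the data beyond norm bounds. In terms of $p$ alone, our lower bound is $2^{2^{\Omega(\sqrt p)}}$, and the proof of Theorem 1(b) gives $2^{2^{O(p)}}$. Closing this gap remains open.

## References

- B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. Preprint, 2025.
- A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.
- M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
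- M. D. Cattaneo, B. Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642, 2026.
- A. B. da Silva, M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. *JMLR*, 2020.
- H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 2004.
- D. P. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- E. Kopecká, V. Müller. A product of three projections. *Studia Math.*, 2014.
- E. Kopecká, A. Paszkiewicz. Strange products of projections. *Israel J. Math.*, 2017. arXiv:1508.05029.
- Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: beyond convexity, non-asymptotic rate and acceleration. *ICLR*, 2023.
- R. Luo, C. Gagné, J. Ngnawé, I. Ullah, K. Morrissey. A stochastic–geometric theory of scaling laws in grokking. arXiv:2606.30388, 2026.
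- A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- M. Staib, S. J. Reddi, S. Kale, S. Kumar, S. Sra. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.
- Truong Xuan Khanh, Truong Quynh Hoa, Luu Duc Trung, Phan Thanh Duc. The norm-separation delay law of grokking. arXiv:2603.13331, 2026.
- A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.
- M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. *ICML*, 2026. arXiv:2601.19791.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

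## A Appendix

### A.1 Proof: Slow-Manifold Limit

Constants in this subsection may depend on the task, $b$, $\lambda$ and $\bar t$.

**Localization.** Choose a radius such that all $q_j\ge c>0$ on the closed balls of that radius around the points $\theta(t)$, $t\le\bar t$. Modify Adam by evaluating $g_k$ at the projection $\tilde\theta_k$ of $\theta_k$ onto the ball around $\theta(\eta k)$. The modified process agrees with Adam until it leaves these balls, so it suffices to prove the claim for it. Its gradients are bounded. We argue coordinatewise.

**Size of the Updates.** The bias-corrected moments used at step $k$ are $\hat m=\sum_{i\le k}W^{(1)}_{ki}g_i$ and $\hat v=\sum_{i\le k}W^{(2)}_{ki}g_i^2$, where

$$
W^{(a)}_{ki}=\frac{(1-\beta_a)\beta_a^{k-i}}{1-\beta_a^{k+1}},\qquad h_k:=W^{(2)}_{kk}\le1-\beta_2+\frac1{k+1}.
$$

Since $W^{(1)}_{ki}\le\beta_2^{k-i}$, Jensen's inequality gives $\hat m^2\le\hat v/h_k$. The difference $\hat v-\sum_iW^{(2)}_{ki}q(\tilde\theta_i)$ is a weighted sum of bounded martingale differences, and the squared weights sum to at most $h_k$. Its mean absolute value is thus at most $C\sqrt{h_k}$, and Azuma's inequality gives $\mathbb P(\hat v<c/2)\le e^{-c'/h_k}$. Therefore

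$$
\mathbb E\,|\hat m/\sqrt{\hat v}|\le C+h_k^{-1/2}e^{-c'/h_k}\le C .
$$

It follows that $\mathbb E\|\tilde\theta_k-\tilde\theta_i\|\le C\eta(k-i)$.

**Averaging.** Both families of weights have mean lag at most $1/(1-\beta_2)$. With $\iota=\eta/(1-\beta_2)$, we obtain $\mathbb E|\hat v-q(\tilde\theta_k)|\le C(\sqrt{h_k}+\iota)$. Put $Z_i=g_i/\sqrt{q(\tilde\theta_i)}$. Splitting on the event $\hat v<c/2$, and using the lag bound again, gives

$$
\mathbb E\Big|\frac{\hat m}{\sqrt{\hat v}}-\sum_{i\le k}W^{(1)}_{ki}Z_i\Big|\le C(\sqrt{h_k}+\iota).
$$

Removing the denominator of $W^{(1)}_{ki}$ changes the inner sum by at most $C\beta_1^{k+1}$. After this change, summation over $k<J$ gives $\sum_{i<J}(1-\beta_1^{J-i})Z_i$, which differs from $\sum_{i<J}Z_i$ by at most $C/(1-\beta_1)$. Also $\eta\sum_{k\le\bar t/\eta}\sqrt{h_k}\to0$. Hence

$$
\mathbb E\max_{J\le\bar t/\eta}\Big\|\theta_J-\theta_0+\eta\sum_{i<J}Z_i\Big\|\to0 .
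$$

The conditional mean of $Z_i$ is $(\bar g/\sqrt q)(\tilde\theta_i)$. By Doob's inequality, replacing each $Z_i$ by this mean costs $O(\sqrt\eta)$. The field $\bar g/\sqrt q$ is uniformly Lipschitz on the balls, and $\|\tilde\theta_i-\theta(\eta i)\|\le\|\theta_i-\theta(\eta i)\|$. Gronwall's inequality completes the proof. ∎

### A.2 Proof: Upper Bounds on Memorization Radius

Part (c) follows from $\lambda\|\theta\|^2/2\le F(\theta)\le F(0)\le\frac12$. For the other parts, define $u\ge0$ by

$$
u^2=2\big(F(\theta)-F(\theta_\lambda)\big)=(\theta-\theta_\lambda)^\top(H+\lambda I)(\theta-\theta_\lambda)=\langle\theta-\theta_\lambda,\bar g\rangle .
$$

We have $F(\theta_\lambda)\le F(\theta^*)\le\epsilon/2$. As long as $L\ge\epsilon$, this gives $u^2\ge2L-\epsilon\ge L$, and so

$$
\epsilon\le u^2\le1,\qquad\operatorname{tr}\Sigma\le2L\le2u^2. \tag{4}
$$

**Large Batch Size.** Let $\chi=\sqrt{2p/b}\le\epsilon/3$. By (4), $\sum_j\sqrt{q_j}\le\|\bar g\|_1+\chi u$. By (3) and Cauchy–Schwarz,

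$$
-u\dot u\ge\frac{\|\bar g\|_1^2}{\|\bar g\|_1+\chi u}.
$$

The right side increases with $\|\bar g\|_1$. Since $\|\theta-\theta_\lambda\|_\infty\le1+t$, we have $\|\bar g\|_1\ge u^2/(1+t)$. Substitution yields

$$
\frac d{dt}\log\big((1+t)u\big)\le\frac{\chi}{u+\chi(1+t)}\le\frac{\sqrt\epsilon}3 .
$$

If $L\ge\epsilon$ throughout $[0,3/\sqrt\epsilon]$, then at the endpoint $u\le e/(1+3/\sqrt\epsilon)<\sqrt\epsilon$, which contradicts (4). Together with $\|\theta(t)\|\le t\sqrt p$, this proves (a).

**Arbitrary Batch Size.** While $L\ge\epsilon$, we have $\|\bar g\|^2\le(1+\lambda)u^2\le2$. Thus $q_j\le4$ and $\dot F\le-\|\bar g\|^2/2$.

Let $P=18p/\epsilon^3$ and $\mu_i=P^{1-2^i}$, so that $\mu_{i+1}=\mu_i^2/P$. The matrix $H+\lambda I$ has at most $n+1$ distinct eigenvalues. Hence some interval $(\mu_{i+1},\mu_i]$ with $0\le i\le n+1$ contains none of them. Splitting the spectrum there gives

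$$
u^2\le\|\bar g\|^2/\mu_i+\mu_{i+1}\|\theta-\theta_\lambda\|^2 .
$$

Up to time $\bar t=2/(\mu_i\epsilon)$, we have $\|\theta-\theta_\lambda\|\le3\sqrt p/(\mu_i\epsilon)$, so the last term is at most $\epsilon/2$. If $L\ge\epsilon$ throughout $[0,\bar t\,]$, then $\dot F\le-\mu_i\epsilon/4$ there. This forces $F(\theta(\bar t))\le0$, a contradiction. Therefore $\tau_M\le\bar t$ and $\rho_M\le\bar t\sqrt p\le P^{2^{n+1}}$. ∎

### A.3 Proof: Construction of the Task

Let $r_*=4\sqrt\epsilon\le\frac18$. In Appendices A.3–A.4, the positive constants $c$ and $C$ depend only on $\epsilon$. We choose $\delta>0$ small in terms of these constants, then $T_0\ge2$ large in terms of $\delta$, and finally $C_\epsilon$.

**Time Scales.** Set

$$
B=b+n,\qquad V=T_0^2/\delta,\qquad\Lambda=V\sqrt{B/b}.
$$

Since $4\Lambda R/\delta\ge T_0^2$, there are an integer $K\ge2$ and a number $T\in[T_0,T_0^{1.1})$ such that the times

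$$
t_k=T^{\,1.1^k}\qquad\text{satisfy}\qquad t_{K+1}=4\Lambda R/\delta .
$$

We have $1.1^{K+1}\le2^{n/100}+\log_2(4V\sqrt{n+1}/\delta)$ and $\log2/\log1.1<7.3$. Hence $12K\le n$ when $n\ge C_\epsilon$. For $1\le k\le K$, let

$$
M_k=\lceil1/\delta\rceil\min(k^2,K),\qquad Q_k=(t_k/t_{k-1})^{1/(4M_k)},\qquad\nu_k=\delta/t_{\min(k+3,K+1)} .
$$

Then $\log Q_k\ge1.1^{k-1}\log T_0/(40\lceil1/\delta\rceil k^2)$. We choose $T_0$, independently of $K$, so that

$$
\sum_k\frac1{M_k}\le3\delta,\qquad\sum_k\frac{M_k}{Q_k}\le\delta,\qquad\sum_kM_k\,t_{k-1}^{-0.07}\le\delta^3 . \tag{5}
$$

The first inequality is automatic. The other two hold for large $T_0$ by dominated convergence. In particular, $Q_k\ge1/\delta$.

Since $\Lambda\nu_K=\delta^2/(4R)$, the hypothesis on $\lambda$ gives, for large $C_\epsilon$,

$$
\lambda p/\Lambda^2\le\delta\nu_K^2 . \tag{6}
$$

**Blocks.** Consider $\mathbb R^{3K+1}$ with orthonormal basis $e_0,\dots,e_K,\ f_1,\dots,f_K,\ s_1,\dots,s_K$. We call these basis vectors *rows*. With $e_{K+1}:=0$, put

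$$
\zeta_k=e_{k-1}+e_k+e_{k+1},\qquad\psi_{k,i}=\cos\Big(\frac{i\pi}{2M_k}\Big)e_{k-1}+\sin\Big(\frac{i\pi}{2M_k}\Big)e_k .
$$

Each block $j\ge1$ has a direction $z_j$ with $\|z_j\|\le1$ and a scale $\kappa_j\ge\nu_K$. Some blocks also have a time window, which is used only in the analysis. In the table, $1\le k\le K$, $1\le i\le M_k$ and $\tau=t_{k-1}Q_k^{4(i-1)}$.

| Block | Direction $z_j$ | Scale $\kappa_j$ | Window |
|---|---|---|---|
| Rotator $(k,i)$ | unit vector in $\operatorname{span}(e_{k-1},e_k)$ orthogonal to $\psi_{k,i}$ | $1/(Q_k\tau)$ | $[\tau,Q_k^4\tau)$ |
| First clock $k$ | $(\zeta_k-f_k)/2$ | $\nu_k$ | none |
| Second clock $k$ | $(f_k-s_k)/2$ | $\nu_k$ | none |
| Absorber | $e_K$ | $1/(\delta t_{K+1})$ | $[t_K,t_{K+1}]$ |

The windows partition $[t_0,t_{K+1}]$. Each block has a noise weight $U_{lj}$ on each row $l$. We set $U_{lj}=\kappa_j$, except that rotator $(k,i)$ has weight $(\kappa_j^2+\gamma_j^2)^{1/2}$ on row $s_k$, where

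$$
\gamma_j=\frac{\kappa_j}{(\nu_kQ_k^2\tau)^2}\le\delta^{-2}\,t_{k-1}^{\,2\cdot1.1^4-3}\le\delta^{-2}\,t_{k-1}^{-0.07}.
$$

Write $U_j=\max_lU_{lj}$. By (5), $\sum_jU_j\le1$.

**Samples and Features.** A sample has a type $(l,\sigma)$, where $l$ is a row and $\sigma=\pm1$. The two types with $l=e_0$ occur $3K$ times each, and every other type occurs once. There are $12K\le n$ samples. Row $l$ has frequency $\omega_l$, equal to $\frac12$ for $e_0$ and $\frac1{6K}$ otherwise.

The label is $-\mathbf 1[l=e_0]/4$. Two *teacher features* take the values $(\mathbf 1[l=e_0]\pm\sigma)/4$. Giving both the coefficient $-\frac12$ fits all labels, with norm less than one.

Block $j$ consists of $D_j=\lceil\Lambda^2BU_j\rceil$ copies of each of the two features

$$
\frac{\Lambda}{2\sqrt{32}\,D_j}\left(\frac{\kappa_jz_{lj}}{\sqrt{\omega_l}}\pm\sigma\sqrt B\,U_{lj}\right),
$$

where $z_{lj}$ is the entry of $z_j$ in row $l$. Since $1/\omega_l\le B$, the block contributes at most $U_j/32$ to the squared norm of an input. The teacher features contribute at most $\frac14$. Thus all inputs have norm at most one.

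There are at most $\lceil1/\delta\rceil K^2+2K+1$ blocks, and $\Lambda^2B\le2V^2(b+n^2)$. The number of parameters, $2+2\sum_jD_j$, is therefore at most $C_\epsilon(b+n^2)\le p$.

### A.4 Proof: Doubly Exponential Memorization Radius

**Symmetry Reduction.** Consider the subspace on which all parameters of block $j$ equal a common value $w_j/\Lambda$ and both teacher parameters equal $\vartheta$. On this subspace, the residual of a sample in row $l$ is $r_l/\sqrt{32\omega_l}$, where

$$
r=(1+2\vartheta)e_0+\sum_{j\ge1}\kappa_jw_jz_j,\qquad L=\|r\|^2/64,\qquad r(0)=e_0 .
$$

The regularized per-sample gradient of a parameter in block $j$ is

$$
\frac{\Lambda}{64D_j}\left(\frac{\kappa_jz_{lj}r_l}{\omega_l}\pm\sigma\frac{\sqrt B\,U_{lj}r_l}{\sqrt{\omega_l}}+\lambda_jw_j\right),\qquad\lambda_j=\frac{64D_j\lambda}{\Lambda^2}.
$$

The bracket has mean $Y_j=\kappa_j\langle z_j,r\rangle+\lambda_jw_j$ and variance $\chi_jBS_j^2$ for some $\chi_j\in[1,2]$, where

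$$
S_j^2=\sum_lU_{lj}^2r_l^2=\begin{cases}\kappa_j^2\|r\|^2+\gamma_j^2\langle s_k,r\rangle^2&\text{for rotator }(k,i),\\ \kappa_j^2\|r\|^2&\text{otherwise.}\end{cases}
$$

Indeed, the term with $\sigma$ has variance $BS_j^2$ and is uncorrelated with the first term, whose variance is at most $nS_j^2$. For a teacher parameter, the per-sample gradient has mean $\langle e_0,r\rangle/32+\lambda\vartheta$ and variance at least $\|r\|^2/512$.

None of these means or variances depends on the choice of sign $\pm$, and all variances are positive when $r\ne0$. The field in (2) is therefore tangent to the subspace and smooth near each of its points with $r\neq0$. While $r\ne0$, the solution is unique and stays in the subspace. This holds at every batch size.

**Residual Dynamics.** From now on, $t$ denotes $V$ times the time of the flow. Let $t^*$ be the smaller of $t_{K+1}$ and the first time at which $\|r\|=r_*$. We work on $[0,t^*]$, where $r_*\le\|r\|\le1$ by (3). Equation (2) becomes

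$$
\dot w_j=-\varphi_j\frac{Y_j}{S_j},\qquad\varphi_j=\Big(\chi_j+\frac bB\frac{Y_j^2}{S_j^2}\Big)^{-1/2}\le1 .
$$

Since $\kappa_j|\langle z_j,r\rangle|\le S_j$ and the regularizer points towards zero, $|w_j|\le t$. By (6), $\sum_j\lambda_j\le32\delta\nu_K^2$. Hence $\lambda_j|w_j|\le32\delta^2\nu_K\le S_j$, so $|Y_j|\le2S_j$ and $\varphi_j\ge\frac13$.

Define the *gains* $a_j=\varphi_j\kappa_j^2/S_j$. All blocks have $a_j\le C\kappa_j$. The clocks and the absorber also have $a_j\ge c\kappa_j$. With $z_0=e_0$, we can write

$$
\dot r=-\sum_{j\ge0}a_j\langle z_j,r\rangle z_j+\sum_{j\ge0}\xi_j . \tag{7}
$$

For $j\ge1$, the term $\xi_j=-\varphi_j\kappa_j\lambda_jw_jz_j/S_j$ comes from the regularizer, and

$$
\sum_{j\ge1}\|\xi_j\|\le C\delta\nu_K^2\,t . \tag{8}
$$

The terms with $j=0$ describe the teacher contribution $2\dot\vartheta e_0$, as follows.

- For $t<t_1$, set $a_0=0$ and $\xi_0=2\dot\vartheta e_0$. Then $\|\xi_0\|\le2/V$ by (3), and $t_1\le\delta V$.
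- For $t\ge t_1$, the task gradient defines a gain $a_0\ge0$ and the regularizer defines $\xi_0$. Since $|\vartheta|\le t/V$ and $B\le p$, we get $\|\xi_0\|\le C\lambda t\sqrt b/V^2\le C\lambda tp/\Lambda^2\le C\delta\nu_K^2t$.

In both cases $\xi_0$ is parallel to $e_0$. Altogether,

$$
\int_0^{t^*}\sum_{j\ge0}\|\xi_j\|\,dt\le C\delta . \tag{9}
$$

**Continuation Hypothesis.** Let $t'\le t^*$ be the largest time such that

$$
\langle\zeta_k,r(t)\rangle\ge r_*/4\qquad\text{for all }1\le k\le K\text{ and all }t\in[t_{k-1},t_{k+1}]\text{ with }t<t'. \tag{10}
$$

The next four steps take place on $[0,t']$, and all integrals in them are restricted to this interval. They will show that $t'=t^*$.

**Quadratic Growth of the Clocks.** Fix $k$ and write $\nu=\nu_k$, $f=\langle f_k,r\rangle$ and $s=\langle s_k,r\rangle$. Consider $t\le t_{k+1}$, so that $\nu t\le\delta$. Only the two clocks of stage $k$ act on these rows. Their gains $a,a'$ lie in $[c\nu,C\nu]$, and (7)–(8) give

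$$
\dot f=\frac a4\big(\langle\zeta_k,r\rangle-f\big)-\frac{a'}4(f-s)+O(\delta\nu^2t),\qquad\dot s=\frac{a'}4(f-s)+O(\delta\nu^2t).
$$

Both start at zero. From $\|r\|\le1$ we get $|f|,|s|\le C\nu t$. The second equation then gives

$$
|s(t)|\le C\nu^2t^2 . \tag{11}
$$

For $t\ge t_{k-1}$, hypothesis (10) gives $\dot f\ge c\nu-C\delta\nu\ge c\nu/2$. After adjusting constants, $f(t)\ge c\nu t-C\nu t_{k-1}$ for all $t\le t_{k+1}$, including $t<t_{k-1}$. Substituting this and (11) into the equation for $s$ yields

$$
\dot s\ge(c-C\delta)\nu^2t-C\nu^2t_{k-1}.
$$

We integrate from zero and use $Q_k\ge1/\delta$ to obtain

$$
s(t)\ge c\nu^2t^2\qquad\text{for }Q_k^4t_{k-1}\le t\le t_{k+1}. \tag{12}
$$

**Switching of the Rotators.** Let $j$ be a rotator of stage $k$ with window $[\tau,Q^4\tau)$, where $Q=Q_k$ and $\kappa_j\tau=1/Q$. By (11) and the choice of $\gamma_j$, we have $a_j\ge c\kappa_j$ on $[\tau,Q^2\tau]$. By (12), we have $a_j\le C\kappa_j(Q^2\tau/t)^2$ on $[Q^4\tau,t_{k+1}]$. Hence

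$$
\int_0^\tau a_j\le\frac CQ,\qquad\int_\tau^{Q^4\tau}a_j\ge cQ,\qquad\int_{Q^4\tau}^{t_{k+1}}a_j\le\frac CQ . \tag{13}
$$

The middle inequality is asserted only for windows that end by time $t'$.

**Reference Path.** Define a right-continuous path $r^\circ$ using the gains of the true trajectory. Before $t_0$, let $r^\circ=e_0$. In the window of block $j$, let

$$
\dot r^\circ=-a_j\langle z_j,r^\circ\rangle z_j .
$$

At the start of the window, reset $r^\circ$ to $\psi_{k,i-1}$ if $j$ is rotator $(k,i)$, and to $e_K$ if $j$ is the absorber.

In the window of rotator $(k,i)$, the path moves along the segment from $\psi_{k,i-1}$ to $\cos(\pi/(2M_k))\,\psi_{k,i}$. In the last window it is a nonnegative multiple of $e_K$. It follows that:

- $r^\circ$ has nonnegative entries and norm at most one, and $\|r^\circ\|\ge0.9$ up to time $t_K$.
- From time $t_k$ on, for $k\le K$, it lies in $\operatorname{span}(e_k,\dots,e_K)$.
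- On $[t_{k-1},t_{k+1}]$ it is supported on the rows of $\zeta_k$, so $\langle\zeta_k,r^\circ\rangle\ge\|r^\circ\|$.

By (13), the jump at the end of a window of stage $k$ has size at most

$$
1-\cos\frac{\pi}{2M_k}+e^{-cQ_k}\le\frac2{M_k^2}+\frac C{Q_k}.
$$

By (5), all jumps together have size at most $C\delta$.

**Tracking the Reference Path.** The matrix $\sum_{j\ge0}a_jz_jz_j^\top$ is positive semidefinite. Subtracting the equation for $r^\circ$ from (7), and using (9) and the bound on the jumps, we therefore get

$$
\|r-r^\circ\|\le C\delta+\sum_{j\ge0}\int_{\text{outside the window of }j}a_j\,|\langle z_j,r^\circ\rangle|\,dt .
$$

We bound each kind of term.

- A rotator of stage $k$ contributes at most $C/Q_k$ up to time $t_{k+1}$, by (13). Afterwards its direction is orthogonal to $r^\circ$.
- The absorber contributes at most $Ct_K/(\delta t_{K+1})=Ct_K^{-0.1}/\delta\le C\delta^2$.
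- For $k\le K-2$, the direction of the first clock is orthogonal to $r^\circ$ from time $t_{k+2}$ on. It contributes at most $C\nu_kt_{k+2}=C\delta t_{k+2}^{-0.1}$. For $k=K-1$ and $k=K$, it contributes at most $C\nu_kt_{K+1}=C\delta$.
- The directions of the second clocks are always orthogonal to $r^\circ$.
- The teacher term vanishes, since $a_0=0$ before $t_1$ and $\langle e_0,r^\circ\rangle=0$ afterwards.

By (5), the total is at most $C\delta$. For small $\delta$, we conclude that

$$
\|r-r^\circ\|\le r_*/6\qquad\text{on }[0,t']. \tag{14}
$$

For every $k$ with $t'\in[t_{k-1},t_{k+1}]$, this gives

$$
\langle\zeta_k,r(t')\rangle\ge\|r(t')\|-(1+\sqrt3)\,r_*/6\ge r_*/2 .
$$

If $t'<t^*$, continuity would extend (10) beyond $t'$. Hence $t'=t^*$.

**Radius at Memorization.** Let $\kappa=1/(\delta t_{K+1})$ and $w$ be the scale and amplitude of the absorber. If $t^*=t_{K+1}$, then

$$
\|r^\circ(t^*)\|\le e^{-c\kappa(t_{K+1}-t_K)}\le e^{-c/(2\delta)},
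$$

and (14) contradicts $\|r(t^*)\|\ge r_*$. Thus $\|r(t^*)\|=r_*$, which means that $L=\epsilon/4$ at time $t^*$.

Now take any $t\le t^*$ with $\|r(t)\|\le\frac12$. By (14), we have $t>t_K$ and $\langle e_K,r(t_K)\rangle\ge1-\frac1{48}$. The entry $\langle e_K,r\rangle$ therefore drops by at least $\frac12-\frac1{48}$ on $[t_K,t]$.

Apart from the absorber, this entry is changed only by the rotators of stage $K$ and the first clocks of stages $K-1$ and $K$. By (5), (9) and (13), their total contribution on $[t_K,t]$ is at most $C\delta$. Also $\kappa|w(t_K)|\le\kappa t_K\le\delta^2$. Hence $\kappa|w(t)|\ge\frac14$, and every absorber parameter satisfies

$$
\frac{|w(t)|}\Lambda\ge\frac{\delta t_{K+1}}{4\Lambda}=R\qquad\text{whenever }t\le t^*\text{ and }L\le\frac1{256}. \tag{15}
$$

Memorization occurs before $t^*$, at loss $\epsilon<\frac1{256}$, so $\rho_M\ge R$. By (3), a single parameter needs flow time at least $R$ to travel this distance, so $\tau_M\ge R$. ∎

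### A.5 Proof: Separation for Discrete Adam

By the symmetry reduction in Appendix A.4, all $q_j$ are positive along the flow while $L>0$, at both batch sizes. Lemma 1 therefore applies.

At batch size $b$, apply it up to flow time $t^*/V$, when $L=\epsilon/4$. With probability tending to one, Adam has reached $L<\epsilon$ by the corresponding step. At its first such iterate, the flow has loss at most $\epsilon+o(1)\le\frac1{256}$. By (15), the iterate has norm at least $R-o(1)$.

At batch size $b'$, we may assume $C_\epsilon\ge1/\epsilon$, so that $\lambda\le\epsilon$. The proof of Theorem 1(a) and continuity give a time $\bar t\le3/\sqrt\epsilon$ at which $L<\epsilon$, with $L>0$ on $[0,\bar t\,]$. Up to that time the flow has norm at most $3\sqrt{p/\epsilon}$. Lemma 1 on $[0,\bar t\,]$ gives the claim. ∎
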